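# How Many Weightings Does Kernel Regression Need to Predict Changing Dependencies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider online kernel regression in which the regression function stays in the unit ball of the RKHS and moves by at most $1/N$ in norm per trial, with $N$ known. WeCKAAR copes with such change by weighting examples according to their age. We ask what can be achieved with $m$ weightings, fixed in advance and combined in any way. For Sobolev kernels with smoothness-to-dimension ratio $\alpha>1/2$, independent examples, identically distributed signals and bounded outcomes, the minimax regret per trial over $T\ge N$ trials has the order $N^{-2\sigma/(3\sigma+1)}$, where $\sigma=\alpha+\alpha^2+\dots+\alpha^m$. WeCKAAR attains this rate for $m=1$, and a signed sum of WeCKAAR predictions attains it for every $m$. Thus every fixed number of weightings is polynomially worse than KAARCh restarted every $N$ trials. For $\alpha\ne1$, the number needed to match it up to a constant factor is $\ln\ln N/|\ln\alpha|+O(1)$.

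## 1 Introduction

Consider a learner whose examples go out of date because the rule linking signals to outcomes drifts. Busuttil and Kalnishkan [1] gave two methods for this problem. WeCKAAR fits one decision rule to weighted examples, while KAARCh merges whole sequences of rules. They noted that the two prediction formulae look alike, and found almost equal losses on options data. It is natural to ask whether good weights can replace KAARCh and, if one weighting is not enough, how many are.

We answer this for Sobolev kernels, under the stochastic assumptions of Sect. 2.3 and for weights that depend only on time. The effect of using $m$ weightings is to replace the smoothness $\alpha$ in the rate for one weighting by $\alpha+\dots+\alpha^m$. The reason is that coarse features of the rule are best estimated from a short stretch of the past and fine features from a long one. Each weighting serves only a limited range of resolutions.

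In Sect. 3 we bound the regret of WeCKAAR, of a telescoping sum of WeCKAAR predictions, and of KAARCh. In Sect. 4 we prove the main result, a matching lower bound for every $m$. It allows arbitrary real weights and arbitrary nonlinear processing of the weighted data.

## 2 Background

On trial $t=1,\dots,T$ Statistician sees a signal $x_t\in X$, predicts $\gamma_t$ and then sees the outcome $y_t$. A strategy $S$ has loss $L_T(S)=\sum_t(y_t-\gamma_t)^2$.

Let $k$ be a kernel with $k(x,x)\le1$, reproducing kernel Hilbert space (RKHS) $F$ and feature map $\phi$, and write $\phi_t=\phi(x_t)$. An expert is a sequence $D=(D_1,\dots,D_T)$ in $F$. It predicts $f_t(x_t)$, where $f_t=D_1+\dots+D_t$. Given an integer $2\le N\le T$, we call $D$ *slow* if $\|f_t\|\le1$ for all $t$ and $\|D_t\|\le1/N$ for $t\ge2$.

### 2.1 Sobolev Kernels

We take $X=[0,1]^q$ and assume that $F$ is, up to equivalence of norms, the Sobolev space of order $q\alpha$, where $\alpha>1/2$. Matérn kernels are examples. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. We need two standard facts.

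For a probability measure $\mu$, let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm and let $\mathbf\Sigma=\int\phi\otimes\phi\,d\mu$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Uniformly in $\mu$ and $a>0$,
$$\lambda_j\le Cj^{-2\alpha},\qquad \operatorname{tr}\mathbf\Sigma(\mathbf\Sigma+a\mathbf I)^{-1}\le\ln\det(\mathbf I+\mathbf\Sigma/a)\le Ca^{-1/(2\alpha)}.\tag{1}$$
To see this, cut $X$ into $n$ equal cubic cells. If the moments of $f$ of degree below $q\alpha$ vanish on every cell, then $\sup|f|\le Cn^{1/2-\alpha}\|f\|$ by the Bramble–Hilbert lemma [14]. So $\sum_{j>Cn}\lambda_j\le Cn^{1-2\alpha}$, which gives the first bound. The second follows from $\sum_j\ln(1+uj^{-p})\le C_pu^{1/p}$, valid for $p>1$.

Next, fix a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)^q$ and equal to 1 on $[1/4,3/4]^q$. Its rescaled copies $\psi_1,\dots,\psi_n$ on the $n$ cells, which we call *bumps*, satisfy
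$$\Big\|\sum_j\theta_j\psi_j\Big\|\le Cn^\alpha\max_j|\theta_j|.\tag{2}$$
This follows by differentiation for integer orders and by interpolation for the others.

### 2.2 WeCKAAR and KAARCh

On trial $t$, WeCKAAR predicts $w(x_t)$, where $w\in F$ minimises
$$a\|w\|^2+b\,w(x_t)^2+\sum_{s<t}d_s(y_s-w(x_s))^2 .$$
The outcomes enter this prediction only through $\sum_{s<t}d_sy_s\phi_s$.

KAARCh has parameters $a_1,\dots,a_T>0$. By [1, Theorem 1] (see also [2]), if $|y_t|\le Y$ then for every $D$
$$L_T(\mathrm{KAARCh})\le L_T(D)+\sum_ta_t\|D_t\|^2+Y^2\ln\det(\mathbf I+\bar{\mathbf K}),\tag{3}$$
where $\bar{\mathbf K}_{st}=k(x_s,x_t)\sum_{u\le\min(s,t)}1/a_u$.

### 2.3 Strategies with $m$ Weightings

A strategy *uses $m$ weightings* if each $\gamma_t$ is a measurable function of $x_1,\dots,x_t$ and of the signed measures
$$\sum_{s<t}d^{(i)}_{t,s}\,y_s\,\delta_{x_s},\qquad i=1,\dots,m,\tag{4}$$
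where the $d^{(i)}_{t,s}$ are real numbers fixed in advance. WeCKAAR uses one weighting. So does any function of regressions that share their weights, even if their kernels and ridge parameters differ.

An *environment* consists of a distribution $\mu$, a slow expert $D$, and independent examples with $x_t\sim\mu$, $|y_t|\le2$ and $\mathbb E(y_t\mid x_t)=f_t(x_t)$. Let $\hat f_t(x)$ be the prediction of $S$ when $x_t=x$. The *regret* of $S$ is
$$\mathbb E\big(L_T(S)-L_T(D)\big)=\sum_t\mathbb E\|\hat f_t-f_t\|_\mu^2 .$$
Let $R_m$ be the infimum, over strategies using $m$ weightings, of the supremum of the regret over environments. Let $R_\infty$ be the same quantity for unrestricted strategies. Strategies may depend on $k$, $N$ and $T$.

Put
$$\sigma_m=\alpha+\dots+\alpha^m,\qquad r_m=\frac{2\sigma_m}{3\sigma_m+1},\qquad r_\infty=\lim_m r_m=\min\Big\{\frac23,\frac{2\alpha}{2\alpha+1}\Big\}.$$
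A direct calculation gives
$$r_\infty-r_m=r_\infty\kappa_m,\qquad\text{where }\ \kappa_m=\frac{\min(1,\alpha^m)}{3\sigma_m+1}.\tag{5}$$
Finally, let $W_m=1$ if $\alpha\ne1$ and $W_m=m$ if $\alpha=1$.

### 2.4 Earlier Work

Algorithms of the KAARCh type were analysed in finite dimension in [4, 5], and the use of kernels in time is developed in [6]. Jacobsen and Cutkosky [7] analysed an exponentially discounted version of the forecaster of [3], and Rokhlin and Karapetyants [8] extended this to an RKHS. Their bounds adapt to the path length $\sum_{t\ge2}\|D_t\|$ and cover more experts than ours, but in the worst case they are at least of order $\sqrt T$ when that length is 1. The balance of noise, drift and approximation for one weighting is familiar in statistics (see [9, 10]).

The telescoping sum in Sect. 3.2 is an instance of the sparse grid combination technique [11]. The closest work on choosing its levels is that of Jin, Lu, Blanchet and Ying [12], who showed that $O(\ln\ln n)$ ridge regressions suffice to learn an operator from $n$ examples at the optimal rate, up to logarithms. The idea of a staircase with doubly logarithmically many steps is theirs. To our knowledge, the lower bound for $m$ arbitrary weightings, and with it the exact rate for each $m$, is new.

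## 3 Methods

### 3.1 WeCKAAR

Our first result is a counterpart of (3) for WeCKAAR. It needs no stochastic assumptions. The proof follows [3, 7], but keeps the ridge parameter constant and charges for the squares of the increments.

**Theorem 1.** *Let $|y_t|\le Y$, let $H\ge2$ be an integer and let $\beta=1-1/H$. Run WeCKAAR with $a>0$, $b=1$ and weights $d_s=\beta^{t-s}$ on trial $t$. Split the trials into consecutive blocks $B$ of length $H$ (the last may be shorter), with kernel matrices $\mathbf K_B$. Then for every $D$,*
$$L_T(\mathrm{WeCKAAR})\le L_T(D)+a\|D_1\|^2+\sum_{t\ge2}\Big(\frac aH\|f_t\|^2+H(a+H)\|D_t\|^2\Big)+eY^2\sum_B\ln\det\Big(\mathbf I+\frac{\mathbf K_B}a\Big).$$
*If $Y=2$, $H=\lceil N^{(2\alpha+1)/(3\alpha+1)}\rceil$ and $a=H^{1/(2\alpha+1)}$, the extra terms are at most $CTN^{-r_1}$ for every slow $D$.*

*Proof.* Let
$$\Phi_t(w)=a\|w\|^2+\sum_{s\le t}\beta^{t-s}(y_s-w(x_s))^2,$$
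and let $\Psi_t$ be the same expression without the term $s=t$. The quadratic part of $\Phi_t$ is $\mathbf A_t=a\mathbf I+\sum_{s\le t}\beta^{t-s}\phi_s\otimes\phi_s$, and $\|\mathbf A_t\|\le a+H$.

Let $u$ minimise $\Psi_t$ and put $z_t=\langle\phi_t,\mathbf A_t^{-1}\phi_t\rangle\in[0,1)$. The Sherman–Morrison formula gives
$$\gamma_t=(1-z_t)u(x_t),\qquad \min\Phi_t-\min\Psi_t=(1-z_t)(y_t-u(x_t))^2.$$
Since $y_t-\gamma_t=(1-z_t)(y_t-u(x_t))+z_ty_t$, convexity yields $(y_t-\gamma_t)^2\le\min\Phi_t-\min\Psi_t+Y^2z_t$. With $E_t=\Phi_t(f_t)-\min\Phi_t\ge0$, this reads
$$(y_t-\gamma_t)^2-(y_t-f_t(x_t))^2\le\big[\Psi_t(f_t)-\min\Psi_t\big]-E_t+Y^2z_t .$$

For $t=1$ the bracket equals $a\|D_1\|^2$. For $t\ge2$ we have $\Psi_t=\beta\Phi_{t-1}+(a/H)\|\cdot\|^2$, so the bracket is at most
$$\frac aH\|f_t\|^2+\beta\big(\sqrt{E_{t-1}}+\sqrt{a+H}\,\|D_t\|\big)^2\le\frac aH\|f_t\|^2+E_{t-1}+H(a+H)\|D_t\|^2 .$$
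The terms $E_t$ telescope when we sum over $t$.

Within a block $\beta^{t-s}\ge1/e$, so $\mathbf A_t\succeq e^{-1}\big(a\mathbf I+\sum_{s\in B,\,s\le t}\phi_s\otimes\phi_s\big)$. The matrix determinant lemma then gives $\sum_{t\in B}z_t\le e\ln\det(\mathbf I+\mathbf K_B/a)$. This proves the first claim.

For the second, apply (1) to the empirical measure of each block. Each log-determinant is at most $C(H/a)^{1/(2\alpha)}=Ca$. As $a\le H\le T$, the extra terms are at most $CT(a/H+H^2/N^2)\le CTN^{-r_1}$. ∎

### 3.2 Telescoped WeCKAAR

Fix a trial $t\ge2$. For $1\le H<t$ and $0<\rho<1$, let $\hat f_{H,\rho}$ be WeCKAAR's rule with $a=H\rho^2$, $b=0$, weight 1 on the last $H$ examples and weight 0 on the others. Put $\hat f_{H,1}=0$. *Telescoped WeCKAAR* predicts 0 on the first trial and afterwards uses
$$\hat f_t=\sum_{i=1}^m\big(\hat f_{H_i,\rho_i}-\hat f_{H_i,\rho_{i-1}}\big).\tag{6}$$
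This strategy uses $m$ weightings. To set its parameters, let $n=\min(N,t-1)$ and
$$p_i=\frac{\alpha^{m+1-i}}{\sigma_m},\qquad\varepsilon=\min\Big\{1,\ n^{-r_m/2}\prod_ip_i^{-p_i}\Big\},\qquad\rho_0=1,$$
$$H_i=\Big\lceil\frac{n\varepsilon p_i}{\rho_{i-1}}\Big\rceil,\qquad\rho_i=\min\Big\{\rho_{i-1},\ \max\Big\{\varepsilon,\Big(\frac{\rho_{i-1}}{n\varepsilon^3p_i^3}\Big)^{\alpha}\Big\}\Big\}.$$
Note that $\sum_ip_i=1$, $\varepsilon\le\rho_i\le\rho_{i-1}$ and $H_i\le n$.

**Theorem 2.** *In every environment, the regret of Telescoped WeCKAAR is at most $CW_m^2\,TN^{-r_m}$.*

Let $\bar f_H$ be the mean of $f_{t-H},\dots,f_{t-1}$. Let $\mathbf G_\rho=\mathbf\Sigma(\mathbf\Sigma+\rho^2\mathbf I)^{-1}$ for $\rho<1$, and $\mathbf G_1=0$. We first prove a variance bound of a standard kind (compare [15]).

**Lemma 1.** *If $v=\rho^{-1/\alpha}/H\le\rho^2$, then $\mathbb E\|\hat f_{H,\rho}-\mathbf G_\rho\bar f_H\|_\mu^2\le Cv$.*

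*Proof.* We may assume $\rho<1$. With sums taken over the last $H$ trials, put
$$\hat{\mathbf\Sigma}=\frac1H\sum_s\phi_s\otimes\phi_s,\qquad f^\circ=\mathbf G_\rho\bar f_H,\qquad\xi=\frac1H\sum_s(y_s-f^\circ(x_s))\phi_s-\rho^2f^\circ .$$
Let $\mathbf A=\mathbf\Sigma+\rho^2\mathbf I$, $\hat{\mathbf A}=\hat{\mathbf\Sigma}+\rho^2\mathbf I$ and $h=\hat f_{H,\rho}-f^\circ$. Then $\|f^\circ\|\le1$, $\mathbb E\xi=0$ and $\hat{\mathbf A}h=\xi$.

Put $Z=\rho^{-1}\|\mathbf A^{-1/2}(\hat{\mathbf\Sigma}-\mathbf\Sigma)\|_{\rm HS}$. Since $\rho\|h\|\le\|\hat{\mathbf A}^{1/2}h\|$,
$$\|\mathbf A^{1/2}h\|^2\le\|\hat{\mathbf A}^{1/2}h\|^2+Z\,\|\mathbf A^{1/2}h\|\,\|\hat{\mathbf A}^{1/2}h\|.$$
Hence $\|\mathbf A^{1/2}h\|^2\le(1+Z)^2\|\hat{\mathbf A}^{1/2}h\|^2=(1+Z)^2\langle h,\xi\rangle$, and so
$$\|h\|_\mu\le\|\mathbf A^{1/2}h\|\le(1+Z)^2\|\mathbf A^{-1/2}\xi\|.$$

We use the Rosenthal inequality of [16]: independent centred Hilbert space valued variables $U_s$ with $\|U_s\|\le U$ satisfy
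$$\Big(\mathbb E\Big\|\sum_sU_s\Big\|^8\Big)^{1/8}\le C\Big(\sum_s\mathbb E\|U_s\|^2\Big)^{1/2}+CU .$$
Both $\mathbf A^{-1/2}\xi$ and $\mathbf A^{-1/2}(\hat{\mathbf\Sigma}-\mathbf\Sigma)$ are centred means of $H$ independent terms. Before centring, these terms have norm at most $3\|\mathbf A^{-1/2}\phi_s\|\le3/\rho$, and second moment at most $C\rho^{-1/\alpha}$ by (1). So both means have $L^8$ norm at most $C(\sqrt v+1/(\rho H))\le C\sqrt v$, where we used $1/H\le v\le\rho^2$. In particular $\mathbb EZ^8\le C$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 2.* We first show that $\rho_m=\varepsilon$. Otherwise all the $\rho_i$ exceed $\varepsilon$, so $\varepsilon<1$ and $\rho_i\le(\rho_{i-1}/(n\varepsilon^3p_i^3))^\alpha$ for all $i$. Unrolling gives the contradiction
$$\ln\frac1{\rho_m}\ge\sigma_m\sum_ip_i\ln(n\varepsilon^3p_i^3)=\sigma_m\Big(1-\frac{3r_m}2\Big)\ln n=\frac{r_m}2\ln n\ge\ln\frac1\varepsilon .$$

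Only indices with $\rho_i<\rho_{i-1}$ contribute to (6). For these, $1\le\rho_i^{-1/\alpha}\le n\varepsilon^3p_i^3/\rho_{i-1}$. It follows that
$$\rho_i^{-1/\alpha}/H_i\le\varepsilon^2p_i^2,\qquad\rho_{i-1}H_i/n\le2\varepsilon p_i .$$
By Lemma 1, replacing each $\hat f_{H,\rho}$ in the contributing terms by $\mathbf G_\rho\bar f_H$ changes (6) by at most $C\sum_i\varepsilon p_i=C\varepsilon$ in root mean square. After the replacement, the error is
$$\sum_i(\mathbf G_{\rho_i}-\mathbf G_{\rho_{i-1}})(\bar f_{H_i}-f_t)-(\mathbf I-\mathbf G_\varepsilon)f_t .$$
All these operators commute, $0\preceq\mathbf G_{\rho_i}-\mathbf G_{\rho_{i-1}}\preceq\mathbf I-\mathbf G_{\rho_{i-1}}$, and $\|\mathbf\Sigma^{1/2}(\mathbf I-\mathbf G_\rho)\|\le\rho$. Also $\|\bar f_H-f_t\|\le H/n$. So the displayed error has $L^2(\mu)$ norm at most $\sum_i2\varepsilon p_i+\varepsilon=3\varepsilon$.

The product $\prod_ip_i^{-p_i}$ is the exponential of the entropy of $(p_i)$. It equals $m$ if $\alpha=1$. Otherwise $(p_i)$ is a truncated geometric distribution with a fixed ratio, and the product is bounded uniformly in $m$. Thus
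$$\mathbb E\|\hat f_t-f_t\|_\mu^2\le CW_m^2\min(N,t-1)^{-r_m}.$$
The first trial contributes at most 1. Summing over $t$, and using $r_m<2/3$ and $T\ge N$, gives the theorem. ∎

**Implementation Notes.** Formula (6) takes at most $2m-1$ runs of ordinary kernel ridge regression. It needs neither $\mu$ nor the eigenfunctions of the kernel.

### 3.3 KAARCh

For comparison we evaluate (3), by a routine calculation.

**Proposition 1.** *Let KAARCh be restarted every $N$ trials, with $a_1=a=N^{1-r_\infty}$ and $a_t=aN$ for $t\ge2$. In every environment its regret is at most $CTN^{-r_\infty}$ if $\alpha\ne1$, and at most $CTN^{-2/3}\ln N$ if $\alpha=1$.*

*Proof.* It is enough to treat one run of $N$ trials. The penalty in (3) is at most $2a$. The matrix $\mathbf M$ with entries $1+(\min(s,t)-1)/N$ has eigenvalues $\nu_l\le CN/l^2$. Indeed, its trace is at most $2N$, and it is a rank one perturbation of $(\min(s,t)/N)_{s,t}$, whose eigenvalues are $\big(4N\sin^2\frac{(2l-1)\pi}{4N+2}\big)^{-1}$.

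Write $\mathbf M_{st}=\langle e_s,e_t\rangle$. Then $a\bar{\mathbf K}$ is the Gram matrix of the vectors $e_t\otimes\phi_t$. The expected sum of their outer products has eigenvalues $\nu_l\lambda_j$. By concavity of $\ln\det$,
$$\mathbb E\ln\det(\mathbf I+\bar{\mathbf K})\le\sum_{l,j}\ln\big(1+CN^{r_\infty}l^{-2}j^{-2\alpha}\big).$$
For $\alpha>1$, summing first over $l$ gives $CN^{r_\infty/2}=Ca$. For $\alpha<1$, summing first over $j$ gives $CN^{r_\infty/(2\alpha)}=Ca$. For $\alpha=1$, the sum over $l$ is at most $C\min(a/j,a^2/j^2)$, and the total is at most $Ca\ln N$. ∎

## 4 Optimality Results

The next theorem shows that the exponents of Sect. 3 cannot be improved. It also covers an oracle who knows $f_t$ and, before each signal arrives, picks the best of $M$ strategies.

**Theorem 3.** *For all $m,M\ge1$ there are a distribution $\mu$, uniform on a finite grid, and a random environment with signal distribution $\mu$ such that the following holds. For any $M$ strategies, each using its own $m$ weightings, and for every $t\le T$,*
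$$\mathbb E\min_{\nu\le M}\|\hat f_t^{\,\nu}-f_t\|_\mu^2\ge\frac{c\,N^{-r_m}}{W_m^2\,(\ln8M)^{2\alpha}} .$$
*The same holds for unrestricted strategies, with $r_\infty$ in place of $r_m$ and 1 in place of $W_m$.*

The environment will move on $m+1$ time scales at once. By a dimension count, some combination of these movements is almost invisible to $m$ weightings.

### 4.1 Two Lemmas

Orthogonality to the weights does not by itself make a movement invisible. The strategy sees a separate sum at each grid point, and a few large weights may be absent from most of these sums. The first lemma deals with this.

Fix $t$ and $m$ weightings. Let $x_1,\dots,x_{t-1}$ be independent and uniform on a set of $n$ points. Let $\mathbf P$ be the orthogonal projection of $\mathbb R^{t-1}$ onto the span of the vectors $\big(d^{(i)}_{t,s}\mathbf 1[x_s=z]\big)_{s<t}$, over all $i$ and all points $z$. Given the signals, the measures (4) are functions of $\mathbf Py$, where $y=(y_s)_{s<t}$. Moreover, $\mathbf P$ commutes with multiplication by any function of the signal.

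**Lemma 2.** *Let $K\ge1$ and $\Lambda=K+\ln(mn)$. There is a nonrandom subspace $V\subseteq\mathbb R^{t-1}$ of codimension at most $m$ such that each fixed $g\in V$ with $\max_s|g_s|\le B$ satisfies*
$$\Pr\big(\|\mathbf Pg\|^2>32B^2mn\Lambda\big)\le3e^{-K}.$$

*Proof.* Put $u_s=(d^{(1)}_{t,s},\dots,d^{(m)}_{t,s})'$ and $\vartheta=1/(8n\Lambda)$. There are numbers $\omega_s\in[0,1]$, equal to 1 outside a set $O$ with $|O|\le m/\vartheta$, such that for all $s$
$$\omega_su_su_s'\preceq\vartheta\,\mathbf G,\qquad\text{where }\ \mathbf G=\sum_s\omega_su_su_s'.\tag{7}$$

This is the reweighting lemma of Cohen et al. [13], and we include a short proof. For $\epsilon>0$, minimise $\ln\det(\epsilon\mathbf I+\mathbf G)-\vartheta\sum_s\ln\omega_s$ over $(0,1]^{t-1}$. At a minimum, $\omega_su_s'(\epsilon\mathbf I+\mathbf G)^{-1}u_s\le\vartheta$, with equality whenever $\omega_s<1$. These quantities sum to at most $m$, so at most $m/\vartheta$ of the $\omega_s$ are below 1. Letting $\epsilon\to0$ along a convergent subsequence gives (7).

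Define $V=\{g:\sum_{s\notin O}g_su_s=0\}$. Change coordinates in $\mathbb R^m$ so that $\mathbf G$ is a coordinate projection, which does not affect $\mathbf P$ or $V$. Put
$$\mathbf G_z=\sum_{s:\,x_s=z}u_su_s',\qquad b_z=\sum_{s\notin O:\,x_s=z}g_su_s .$$

We use the matrix Chernoff bound [17]. If independent positive semidefinite matrices of size at most $m$ have norms at most $\vartheta$ and their sum has mean $\mathbf I/n$, then the sum is at least $\mathbf I/(2n)$ except with probability $me^{-1/(8n\vartheta)}$. Apply this on the range of $\mathbf G$ to the matrices $\mathbf 1[x_s=z]\,\omega_su_su_s'$. Except with probability $e^{-K}$, we get $\mathbf G_z\succeq\mathbf G/(2n)$ for all $z$.

The vector $b_z$ lies in the range of $\mathbf G$, and it has mean zero because $g\in V$. Each of its coordinates is a sum of independent centred terms bounded by $B\sqrt\vartheta$, with total variance at most $B^2/n$. By Bernstein's inequality, except with probability $2e^{-K}$, all coordinates of all the $b_z$ have absolute value at most
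$$B\sqrt{2\Lambda/n}+\tfrac23B\Lambda\sqrt\vartheta\le2B\sqrt{\Lambda/n}.$$

Write $g=g^O+g^*$, where $g^O$ is supported on $O$ and $g^*$ off it. On the two events above,
$$\|\mathbf Pg^*\|^2=\sum_z\sup_v\,(2v'b_z-v'\mathbf G_zv)\le2n\sum_z\|b_z\|^2\le8B^2mn\Lambda .$$
Also $\|\mathbf Pg^O\|^2\le B^2|O|\le8B^2mn\Lambda$. The triangle inequality completes the proof. ∎

The second lemma is a small ball version of the Fisher information argument behind the van Trees inequality [18].

**Lemma 3.** *Let $\zeta$ be a random vector whose coordinates are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $v_1,\dots,v_n$ be nonzero vectors with disjoint supports. Let $E$ be a measurable set such that $\{\tau\in\mathbb R^n:z+\sum_j\tau_jv_j\in E\}$ has volume at most $\Omega$ for every $z$. Then*
$$\Pr(\zeta\in E)\le\Omega\prod_j\frac{\pi\|v_j\|}2 .$$

*Proof.* Condition on the coordinates outside the supports. Let $p_j$ be the joint density of the coordinates in the support of $v_j$. For $u\perp v_j$ in that block of coordinates,
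$$\max_\tau p_j(u+\tau v_j)\le\frac12\int|\partial_{v_j}p_j(u+\tau v_j)|\,d\tau .$$
The map $(u,\tau)\mapsto u+\tau v_j$ has Jacobian $\|v_j\|$. Fubini's theorem therefore gives
$$\Pr(\zeta\in E)\le\Omega\prod_j\frac12\int|\partial_{v_j}p_j|=\Omega\prod_j\frac12\,\mathbb E|\partial_{v_j}\ln p_j| .$$
The score of one coordinate is $-\pi\tan(\pi u/2)$, with mean 0 and variance $\pi^2$. Hence $\mathbb E|\partial_{v_j}\ln p_j|\le\pi\|v_j\|$. ∎

### 4.2 Proof of Theorem 3

If $N^{\kappa_m}<8$, then $N^{-r_m}\le8N^{-r_\infty}$ by (5), and the claim follows from the unrestricted case, which we prove last. So assume $N^{\kappa_m}\ge8$.

**Scales.** Put $\eta=N^{-r_m/2}$ and $Q=N\eta^3=N^{1/(3\sigma_m+1)}$. Then $Q^{\sigma_m}=1/\eta$, and $Q^{\alpha^i}\ge8$ for $0\le i\le m$. Let $i_0=0$ if $\alpha\ge1$ and $i_0=m+1$ if $\alpha<1$. Define
$$J_i=2^{\,i_0-i}\,Q^{1+\alpha+\dots+\alpha^{i-1}}\quad(0\le i\le m+1),\qquad H_i=J_{i+1}/\eta^2\quad(0\le i\le m),$$
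where the exponent of $Q$ is 0 for $i=0$. We have $J_0\ge1$, $J_{i+1}\ge4J_i$, $J_{m+1}\le N\eta^2$ and $J_i^\alpha/J_{i+1}=2^{1+(\alpha-1)(i_0-i)}/Q$. Consequently
$$1\le H_0,\qquad4H_i\le H_{i+1},\qquad H_m\le N,\qquad\sum_{i=0}^m\frac{J_i^\alpha}{H_i}\le\frac{CW_m}{N\eta}.\tag{8}$$
Since $\kappa_m\le C/m$ and $\eta\le N^{-1/5}$, our assumption gives $m\le C\ln(1/\eta)$. Also $J_m\le2\eta^{-1/\alpha}$ and $1/\alpha<2$. Hence
$$m^3J_m\ln(2mJ_m)\le C\eta^{-2}.\tag{9}$$

**The Environment.** Put $K=\ln8M$. For $0\le i\le m$, let $n_i$ be the least power of $2^q$ with $n_i\ge KJ_i$, and let $\psi_{ij}$, $j\le n_i$, be the bumps on $n_i$ cells. Let $\mu$ be uniform on the centres of $n=4^qn_m$ cells. Then $\|\psi_{ij}\|_\mu^2\ge2^{-q}/n_i$.

In time we use the hat functions $h_{lp}(t)=\max(0,1-|t/H_l-p|)$, $p\in\mathbb Z$. They satisfy
$$\sum_ph_{lp}(t)=1,\qquad\sum_p|h_{lp}(t)-h_{lp}(t-1)|\le\frac2{H_l},\qquad\sum_th_{lp}(t)^2\le3H_l .$$
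With $A=c_0\eta/(W_mK^\alpha)$, set
$$f_t=A\sum_{i=0}^m\sum_{j=1}^{n_i}\sum_{l=i}^m\sum_p2^{l-i}\theta_{ijlp}\,h_{lp}(t)\,\psi_{ij},\qquad y_t=f_t(x_t)+\xi_t .$$
The variables $\theta_{ijlp}$ and $\xi_t$ have the density of Lemma 3, and are independent of each other and of the signals. Only finitely many of them matter. By (2) and (8), for $t\ge2$,
$$\|D_t\|\le CA\sum_in_i^\alpha\sum_{l\ge i}\frac{2^{l-i}}{H_l}\le CAK^\alpha\sum_i\frac{J_i^\alpha}{H_i}\le\frac{Cc_0}N .$$
As $H_l\le N$, the same calculation gives $\|f_t\|\le Cc_0$ for all $t$. Fix $c_0\le1$ small enough that $D$ is always slow. Then $|y_t|\le2$, so each value of $\theta$ defines an environment.

**An Almost Invisible Movement.** Fix $t$ and one of the strategies, and take $\mathbf P$ and $V$ from Lemma 2. For each $l$ choose $p_l$ such that $h_l=h_{lp_l}$ has $h_l(t)\ge1/2$. Since $V$ has codimension at most $m$, there are $\chi_0,\dots,\chi_m$, not all zero, such that $g=\sum_l\chi_lh_l$, restricted to times $s<t$, lies in $V$.

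The tail sums $\sum_{l\ge i}\chi_lh_l(t)$ are not all zero. From now on let $i$ be the index of one with the largest absolute value, and rescale the $\chi_l$ so that it equals 1. Taking differences of tail sums shows that $|\chi_l|\le4$ for all $l$. Put $\tilde g=\sum_{l\ge i}\chi_lh_l$. Then $\tilde g(t)=1$ and, in $\mathbb R^{t-1}$,
$$\|g-\tilde g\|\le4\sum_{l<i}\sqrt{3H_l}\le C\sqrt{J_i}/\eta .$$
By Lemma 2 with $B=4(m+1)$ and by (9), we have $\|\mathbf Pg\|^2\le CK^2/\eta^2$ except with probability $3e^{-K}$. On that event, since $n_i\ge KJ_i$ and $2\alpha>1$,
$$\|\mathbf P\tilde g\|^2/n_i\le CK/\eta^2\le C/A^2.\tag{10}$$

**The Error.** Condition on past signals for which (10) holds. Let $\zeta$ list the variables $\theta$ and $\xi_1,\dots,\xi_{t-1}$. For $j\le n_i$, let $v_j$ have the entries

- $\chi_l/(2^{l-i}A)$ at $\theta_{ijlp_l}$, for $l\ge i$;
- $-\psi_{ij}(x_s)(\mathbf P\tilde g)_s$ at $\xi_s$, for $s<t$;

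and zeros elsewhere. These vectors are nonzero and have disjoint supports. By (10),
$$\frac1{n_i}\sum_j\|v_j\|^2\le\frac{22}{A^2}+\frac{\|\mathbf P\tilde g\|^2}{n_i}\le\frac C{A^2}.$$

Adding $\tau v_j$ to $\zeta$ changes each past outcome $y_s$ by $\tau\psi_{ij}(x_s)(\tilde g-\mathbf P\tilde g)_s$. The projection $\mathbf P$ annihilates this change, so $\hat f_t$ stays the same. Meanwhile $f_t$ changes by $\tau\psi_{ij}$.

Let $E$ be the event $\|\hat f_t-f_t\|_\mu^2\le c_1A^2$. The bumps $\psi_{ij}$, $j\le n_i$, are orthogonal in $L^2(\mu)$. So each section of $E$ in Lemma 3 lies in a ball of squared radius $2^qn_ic_1A^2$ in $\mathbb R^{n_i}$, and has volume at most $(2\pi e\,2^qc_1A^2)^{n_i/2}$. Lemma 3 and the inequality of arithmetic and geometric means give
$$\Pr(E)\le(Cc_1)^{n_i/2}\le e^{-n_i}\le e^{-K}$$
for a small enough constant $c_1$.

Without the conditioning, $\Pr(E)\le4e^{-K}=1/(2M)$. Thus, with probability at least $1/2$, all $M$ strategies have squared error above $c_1A^2$. This is the required bound.

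**Unrestricted Strategies.** Use the same construction with the single index $i=l=0$ and with 1 in place of $W_m$. Take $\eta=N^{-r_\infty/2}$ and $H_0=J_0/\eta^2$, where $J_0=1$ if $\alpha\ge1$ and $J_0=N\eta^2$ if $\alpha<1$. Then $1\le H_0\le N$ and $J_0^\alpha/H_0=1/(N\eta)$, so $D$ is slow as before. Take $\mathbf P=\mathbf I$ and $\tilde g=h_0/h_0(t)$. Since $\|\tilde g\|^2\le12J_0/\eta^2$, inequality (10) always holds, and the last step applies unchanged. ∎

### 4.3 The Number of Weightings

Theorem 2 and Theorem 3 with $M=1$ determine the minimax regret.

**Corollary 1.** *For all $m\ge1$ and $2\le N\le T$,*
$$c\,W_m^{-2}\,TN^{-r_m}\le R_m\le C\,W_m^2\,TN^{-r_m}.$$
*In particular, WeCKAAR tuned as in Theorem 1 is optimal, up to a constant factor, among strategies using one weighting.*

**Table 1.** The exponent of $T$ in the minimax regret when $N=T$. The last column is attained by KAARCh, up to a logarithm when $\alpha=1$.

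| Kernel | $\alpha$ | $m=1$ | $m=2$ | $m=3$ | Unrestricted |
|---|---|---|---|---|---|
| Laplace on $[0,1]^2$ | 3/4 | 7/13 | 37/79 | 175/397 | 2/5 |
| Laplace on $[0,1]$ | 1 | 1/2 | 3/7 | 2/5 | 1/3 |
| Matérn-3/2 on $[0,1]$ | 2 | 3/7 | 7/19 | 15/43 | 1/3 |

**Corollary 2.** *Let $N\to\infty$, with $T\ge N$ and $m=m(N)$.*

1. *If $\alpha\ne1$, then $R_m=O(R_\infty)$ if and only if $m\ge\ln\ln N/|\ln\alpha|-O(1)$.*
2. *If $\alpha=1$, then $R_m\le R_\infty(\ln N)^{O(1)}$ if and only if $m=\Omega(\ln N/\ln\ln N)$.*

*Proof.* For $\alpha\ne1$, Proposition 1 and Theorem 3 show that $R_\infty$ has the order $TN^{-r_\infty}$. By Corollary 1 and (5), $R_m/R_\infty$ has the order $\exp(r_\infty\kappa_m\ln N)$, uniformly in $m$. The first claim follows because $\kappa_m$ has the order $e^{-m|\ln\alpha|}$.

For $\alpha=1$, the ratio lies between $cN^{2/(9m+3)}/(m^2\ln N)$ and $Cm^2N^{2/(9m+3)}$. This gives the second claim for $m\le\ln N$. Larger $m$ are covered because $R_m$ does not increase with $m$. ∎

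For $N=T$ and bounded outcomes, Corollary 1 of [1] gives KAARCh a loss within $O(\sqrt T)$ of every slow expert. No fixed number of weightings can offer even this guarantee for all bounded kernels.

**Corollary 3.** *For every $m$ there are a Matérn kernel on $[0,1]$ and $\delta>0$ such that $R_m\ge cT^{1/2+\delta}$ when $N=T$.*

*Proof.* At $\alpha=1/2$ we have $\sigma_m=1-2^{-m}$. Choose $\alpha$ slightly above $1/2$, so that $\sigma_m<1$ still holds. Then $r_m<1/2$, and Corollary 1 applies. ∎

## 5 Discussion

For Sobolev kernels the worst-case regrets of WeCKAAR and KAARCh differ by a power of $N$, whatever weights are fixed for WeCKAAR. Each extra weighting removes part of this power. For $\alpha\ne1$ the gap in the exponent shrinks geometrically, so two or three windows recover much of the difference in the corresponding rows of Table 1. Tuning is no substitute for extra weightings: by Theorem 3, selecting the weights on every trial from a list of size polynomial in $N$, before the signal arrives, leaves the exponent unchanged.

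The results have some limits. The lower bound uses signals on a finite grid. Repeated signals are necessary in a model this general, because for distinct signals a single measure (4) reveals every outcome. The bound does not cover weights computed freely from the data, or mixing coefficients learned from past losses. For $\alpha=1$ the exponents are exact, but the dependence on $m$ is determined only up to a polynomial factor.

The lower bound on $R_m$ carries over to individual sequences of examples, and Theorem 1 matches it there for $m=1$. Theorem 2 relies on the stochastic assumptions. Whether the exponent $r_m$ can be attained on all individual sequences for $m\ge2$ is open.
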